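# The Loss of Ordinal Two-Factorizations of Contraordinal Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ordinal factors usually leave some incidences of a formal context uncovered. The least possible number $\ell$ of such incidences is at least the number $\tau$ of vertices that must be deleted from the incompatibility graph to make it bipartite. We ask how good this bound is. For general contexts, the ratio $\ell/\tau$ is unbounded. Our main result concerns the contraordinal scales $(X,X,\nleq)$, which are the finite reduced contexts with a distributive concept lattice. For these we prove $\ell\le 94\tau$, and we show that the constant cannot be less than $7/6$. The proof is algorithmic. It gives a randomized polynomial-time $O(\sqrt{\log|X|})$-approximation for the number of comparabilities that must be added to an ordered set to make it two-dimensional.

## 1 Introduction

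Ordinal factor analysis, due to Ganter and Glodeanu [11], displays a binary dataset in a plot with two ordered axes. Every incidence that can be read from the plot is correct, but some incidences of the data may be missing. Their number is the *loss* of the plot. It tells the reader how much of the data the picture hides.

Dürrschnabel and Stumme [9] show that minimizing the loss is NP-hard and propose the algorithm Ord2Factor. It deletes incidences until the incompatibility graph is bipartite. Since deletions can create new incompatibilities, it repeats this step as often as necessary. They ask whether an optimal first round can fail to suffice.

For a user of the method, the size of such a failure matters more than its existence. The incompatibility graph records only conflicts between two incidences. We therefore ask a quantitative question: *if a few deletions remove all odd cycles from this graph, are there two factors with a comparably small loss?*

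In general there are not. For every $N$, we give a context in which $2N$ deletions suffice for the graph, although any two factors lose at least $N^2$ incidences.

The answer changes for the contexts on which the hardness proof in [9] is built, the contraordinal scales $(X,X,\nleq)$ of ordered sets. For these, our algorithm PivotFactor turns any $k$ deletions that make the graph bipartite into two factors with expected loss at most $94k$. A single round of deletions thus determines the optimum up to a constant factor. It does not determine it exactly, which answers the question from [9] even within this class.

For a contraordinal scale, minimizing the loss is the Two-Dimension Extension Problem, which underlies the order diagram algorithm DimDraw [8]. We obtain a randomized $O(\sqrt{\log|X|})$-approximation for this problem, and a $94$-approximation in expected time single-exponential in the optimum.

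## 2 Related Work

Two ordinal factors cover a context if and only if its incompatibility graph is bipartite [7]. For contraordinal scales, our main theorem is a stability version of this characterization. The Two-Dimension Extension Problem is the complementary form of computing the linear extension diameter of Felsner and Reuter [10], which is NP-hard [5]. We are not aware of a published approximation guarantee for the number of added comparabilities.

The closest earlier results concern a single linear extension. In precedence-constrained scheduling, Correa and Schulz [6] relate vertex covers to tournaments that respect an order. Ambühl and Mastrolilli [3] show that such a tournament can be made transitive without increasing the scheduling cost. Lemma 2 below applies this correspondence to two independent sets. Recent reductions in a similar spirit lead from Interval Completion to Odd Cycle Transversal [15] and from Minimum Linear Arrangement to Min UnCut [4]. In our problem the cost couples two orders, and transitivity is no longer free.

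Our algorithm sorts tournaments with random pivots and charges changes to triangles. Both ideas are taken from Ailon, Charikar and Newman [2]. The pivots form a random greedy independent set, as in their clustering algorithm. What we add is the use of this set to keep two sorting processes consistent, together with a bound on the cost caused by the excluded elements.

## 3 Foundations

All sets are finite. A *formal context* is a triple $\mathbb K=(G,M,I)$ with $I\subseteq G\times M$. An *ordinal factor* is a Ferrers relation $F\subseteq I$, that is, a relation whose rows $F(g)=\{m\mid (g,m)\in F\}$ are linearly ordered by inclusion. The *loss* of two factors $F_1,F_2$ is $|I\setminus(F_1\cup F_2)|$. Its minimum is denoted by $\ell(\mathbb K)$.

Two incidences $(g,m)$ and $(h,n)$ are *incompatible* if $(g,n)\notin I$ and $(h,m)\notin I$. This defines the *incompatibility graph* on $I$. An *odd cycle transversal* is a set of vertices whose deletion leaves a bipartite graph. We write $\tau(\mathbb K)$ for the least size of such a set in the incompatibility graph. Every factor is an independent set, so
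$$\tau(\mathbb K)\le\ell(\mathbb K).$$

The *contraordinal scale* of an ordered set $P=(X,\le)$ is $\mathbb K_P=(X,X,\nleq)$. By Birkhoff's theorem, these are, up to isomorphism, the reduced contexts with a distributive concept lattice [12]. In $\mathbb K_P$, the incidences $(g,m)$ and $(h,n)$ are incompatible if and only if $g\le n$ and $h\le m$.

A *tournament* on $X$ contains exactly one of the arcs $a\to b$ and $b\to a$ for all distinct $a,b$. We regard a linear order as the tournament in which $a\to b$ means that $a$ precedes $b$. Given two tournaments, a pair $\{a,b\}$ is *bad* if its elements are incomparable in $P$ and both tournaments orient it in the same way.

The intersection of two linear extensions arises from $P$ by making their bad pairs comparable. The *Two-Dimension Extension Problem* therefore asks for two linear extensions with the fewest bad pairs. The following equivalence is the basis of the reduction in [9]. We include a short proof.

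**Lemma 1.** *Two linear extensions of $P$ with $j$ bad pairs yield two factors of $\mathbb K_P$ with loss $j$. Two factors with loss $j$ yield two linear extensions with at most $j$ bad pairs.*

*Proof.* A linear extension gives the factor $\{(g,m)\mid m\text{ precedes }g\}$. An incidence $(g,m)$ is missed by two such factors exactly if $g$ precedes $m$ in both extensions. These incidences correspond to the bad pairs.

Conversely, for a factor $F$ put $R(g)=\bigcup_{h\le g}F(h)$. These sets are rows of $F$, so they are nested. Sort $X$ by increasing $|R(g)|$, breaking ties by a fixed linear extension. The result is a linear extension. If $(g,m)\in F$, then $m\in R(g)\setminus R(m)$, so $m$ precedes $g$. Apply this to both factors. A bad pair in which $a$ precedes $b$ then gives the lost incidence $(a,b)$. ∎

## 4 The Incompatibility Graph Underestimates the Loss

Three pairwise compatible incidences need not fit into one factor. The context in Figure 1 makes this obstruction expensive.

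| | $a$ | $b$ | $c$ | $d$ | $e$ | copies |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | × | × | | × | | $N^2$ |
| 2 | | × | × | | | $1$ |
| 3 | × | | × | | | $N$ |
| 4 | | | | × | | $N^2$ |
| 5 | | × | | × | × | $N^2$ |
| copies | $1$ | $N^2$ | $N$ | $N^2$ | $N^2$ | |

**Fig. 1.** The context $\mathbb K_N$ has the stated number of copies of each object and attribute.

**Proposition 1.** *For every $N\ge1$, we have $\tau(\mathbb K_N)\le 2N$ and $\ell(\mathbb K_N)\ge N^2$.*

*Proof.* Delete the $2N$ copies of $(2,c)$ and $(3,a)$ from the incompatibility graph. The copies of $(1,a),(2,b),(3,c)$ form an independent set. The other remaining incidences form a factor, with rows $\{d\}\subseteq\{b,d\}\subseteq\{b,d,e\}$. Hence $\tau(\mathbb K_N)\le2N$.

In the sequence
$$(2,b),\ (4,d),\ (3,c),\ (5,e),\ (1,a),$$
consecutive incidences are incompatible, and each incidence has at least $N^2$ copies. Suppose that two factors have loss less than $N^2$. Choose one copy of every object and attribute independently and uniformly. The expected number of lost incidences among the five selected ones is less than one, so for some choice all five are covered.

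They alternate between the factors, so one factor contains $(1,a),(2,b),(3,c)$. Its largest row contains $a$, $b$ and $c$. No object has all three attributes, a contradiction. ∎

For contraordinal scales, we can describe exactly what the graph overlooks. Call a tournament *admissible* if it contains $<$ and none of its cyclic triangles contains two comparable elements. In such a tournament, $a\le b\to c\le d$ implies $a\to d$. Indeed, if $a<b\to c$, then $c\ne a$, and $c\to a$ would close a forbidden triangle. The step from $c$ to $d$ is dual.

**Lemma 2.** *An odd cycle transversal $C$ for $\mathbb K_P$ yields two admissible tournaments with at most $|C|$ bad pairs. Two admissible tournaments with $k$ bad pairs yield an odd cycle transversal of size $k$.*

*Proof.* Extend the two bipartition classes that remain after deleting $C$ to maximal independent sets $S_1,S_2$ of the whole graph. Put $m\to g$ in $T_i$ if $(g,m)\in S_i$.

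If $a<b$, then $(a,b)$ is not an incidence. The incidence $(b,a)$ is an isolated vertex, because $b\le n$ and $h\le a$ imply $h\le n$. Thus $a\to b$.

If $a$ and $b$ are incomparable, then $(a,b)$ and $(b,a)$ are incompatible, so $S_i$ contains at most one of them. Suppose it contains neither. By maximality, it contains $(h,n)$ and $(h',n')$ with
$$a\le n,\quad h\le b,\quad b\le n',\quad h'\le a.$$
Then $h\le n'$ and $h'\le n$, which is impossible within $S_i$. So $T_i$ is a tournament.

A triangle $a<b\to c\to a$ would put the incompatible incidences $(c,b)$ and $(a,c)$ into $S_i$. Hence $T_i$ is admissible. If $a,b$ are incomparable and neither $(a,b)$ nor $(b,a)$ lies in $C$, these incidences lie in different bipartition classes, and $\{a,b\}$ is not bad.

Conversely, for an admissible tournament, $\{(g,m)\mid m\to g\}$ is a set of incidences. It is independent, since $h\le m\to g\le n$ excludes $n\to h$. The incidences outside two such sets correspond to the bad pairs. ∎

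Thus $\ell(\mathbb K_P)$ and $\tau(\mathbb K_P)$ minimize the same quantity, over linear extensions and over admissible tournaments respectively. The two minima can differ.

**Proposition 2.** *There is an ordered set $P$ with $\tau(\mathbb K_P)\le6$ and $\ell(\mathbb K_P)\ge7$.*

*Proof.* Take three mutually incomparable chains
$$A:\ y_1<y_5<y_6,\qquad B:\ y_4,\qquad C:\ y_2<y_3<y_7.$$
Add an element $o$ below all $y_i$. Add a chain $z_0<\dots<z_6$ with $y_j<z_j$ for $1\le j\le6$, and take the transitive closure. Then $y_i$ and $z_j$ are incomparable exactly for $i>j$, and $o$ is incomparable to $z_0$. Finally, replace each of $o,z_0,\dots,z_6$ by a chain of seven copies.

Let $T_2$ be the linear extension $z_0,o,y_1,z_1,\dots,y_6,z_6,y_7$. Let $T_1$ place $o$ first, then the $y_i$, and then the $z_j$, following $P$ within each chain. Between the three chains, let it have the arcs $A\to B\to C\to A$. Both tournaments are admissible. Writing $ij$ for $\{y_i,y_j\}$, their bad pairs are $14,47,25,26,35,36$. Lemma 2 gives $\tau(\mathbb K_P)\le6$.

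Suppose that linear extensions $L_1,L_2$ have at most six bad pairs. Each chain of seven copies has an element in no bad pair, and we let $o,z_0,\dots,z_6$ denote such elements. By symmetry, $z_0$ precedes $o$ in $L_2$, and so it precedes every $y_i$. In $L_1$, the element $y_i$ therefore precedes $z_0$ and hence $z_{i-1}$. Thus $z_{i-1}$ precedes $y_i$ in $L_2$. It follows that $L_2$ lists $y_1,\dots,y_7$ in this order.

Checking the four positions of $y_4$ relative to $A$ in $L_1$ shows that at least one of $14,45,46$ is bad. Exactly one is bad only if $A$ precedes $y_4$. Likewise, at least one of $24,34,47$ is bad, and exactly one only if $y_4$ precedes $C$. Moreover, each of the sets
$$\{25,57\},\quad\{26,67\},\quad\{35,13\},\quad\{36,17\}$$
contains a bad pair, because reversing its first pair in $L_1$ forces the second to be bad.

With at most six bad pairs, $A$ must therefore precede $y_4$, and $y_4$ must precede $C$. But then $14,47,12,13,17,57,67$ are all bad, a contradiction. Lemma 1 gives $\ell(\mathbb K_P)\ge7$. ∎

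In this context, no largest set of incidences inducing a bipartite subgraph is a union of two factors. A context as sought in Open Question 1 of [9] therefore exists even among the contraordinal scales.

## 5 An Algorithm for Contraordinal Scales

Fix admissible tournaments $T_1,T_2$ with $k$ bad pairs. Let $D$ be the graph on $X$ whose edges are these pairs, and let $d(u)$ be the degree of $u$ in $D$. This graph stays fixed throughout. We want to make both tournaments transitive while ending with only $O(k)$ bad pairs.

For $i=1,2$ we maintain an ordered partition $\Pi_i$ of $X$ into *blocks*. It defines a *current tournament*, which follows $T_i$ within each block and the order of the blocks otherwise. To *pivot* on $z$ in $\Pi_i$, replace the block $B$ containing $z$ by
$$B^-=\{a\in B\mid a\to z\},\qquad\{z\},\qquad B^+=\{b\in B\mid z\to b\},$$
in this order and omitting empty sets. From now on, "bad" refers to the two current tournaments.

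**Algorithm 1.** PivotFactor

**Input:** Ordered set $P=(X,\le)$ and an odd cycle transversal $C$ for $\mathbb K_P$
**Output:** Two ordinal factors of $\mathbb K_P$

```
def PivotFactor(P, C):
    T1, T2 = admissible_tournaments(P, C)        # Lemma 2
    D = graph of the bad pairs of T1, T2
    Π1, Π2 = (X), (X)
    mark every element active
    while some element is active:
        z = uniformly random active element
        pivot on z in Π1 and in Π2
        mark z used
        mark the active D-neighbors of z retired
    for every retired element z:
        pivot on z in Π1 and in Π2
    return factors(Π1, Π2)                       # Lemma 1
```

A *step* is an iteration of the while loop. Used elements form singleton blocks. Retired elements stay in their blocks and are sorted by later pivots.

**Lemma 3.** *Pivoting on $z$ reverses a pair $\{a,b\}$ in a current tournament if and only if $\{z,a,b\}$ is a cyclic triangle in it. The elements of such a triangle are pairwise incomparable. In particular, the final partitions are linear extensions of $P$.*

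*Proof.* The reversed arcs are those from $b\in B^+$ to $a\in B^-$, that is, those with $a\to z\to b\to a$ inside $B$. Every cyclic triangle of a current tournament lies inside a block, which proves the first claim. Such a triangle is also cyclic in $T_i$, so it contains no comparable pair. Hence no comparable pair is ever reversed. At the end, all blocks are singletons. ∎

### 5.1 Creating and Repairing Bad Pairs

A step can create a bad pair only next to an existing one. A different pivot would have repaired the existing pair.

**Lemma 4.**

1. *If a step with pivot $z$ turns $\{a,b\}$ into a bad pair, then $\{z,a\}$ or $\{z,b\}$ was bad. If $\{z,a\}$ was bad, pivoting on $b$ instead would have made it not bad.*
2. *Every bad pair of two active elements is an edge of $D$.*

*Proof.* The pair $\{a,b\}$ is reversed in exactly one current tournament. By Lemma 3, the triangle $\{z,a,b\}$ is cyclic in exactly one of them, and its elements are pairwise incomparable. If none of its pairs were bad, the tournaments would be opposite on it, and it would be cyclic in both. So $\{z,a\}$ or $\{z,b\}$ is bad. Again by Lemma 3, pivoting on $b$ reverses $\{z,a\}$ in exactly one tournament. This proves (1).

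Statement (2) holds initially. Suppose that it holds before a step with pivot $z$, and that this step makes a pair of previously active elements bad. By (1), one of them forms a bad pair with $z$. It is thus a $D$-neighbor of $z$ and is retired in this step. ∎

To balance creations against repairs, we need the alternative pivot to be active. We set aside the pairs for which this can fail. A pair is *abandoned* in the first step after which both its elements are retired, provided that they share a block of $\Pi_1$ or $\Pi_2$ just before that step. It remains abandoned from then on.

**Lemma 5.** *The expected number of pairs that are bad at the end and not abandoned is at most $2k$.*

*Proof.* A bad pair that is not abandoned has weight $2$ if both its elements are active, and weight $1$ otherwise. All other pairs have weight $0$. The total weight is initially $2k$. A positive weight never increases.

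Fix the situation before a step. Suppose that choosing $z$ gives positive weight to a pair $\{a,b\}$ of weight $0$. This pair is reversed in one tournament, so $a$ and $b$ share a block with $z$, and neither is used. They also shared a block at all earlier times. Since the pair is not abandoned, one of them, say $b$, is still active after the step.

Then $\{z,b\}$ is not an edge of $D$, so it is not bad by Lemma 4(2). By Lemma 4(1), the pair $\{z,a\}$ is bad. If $a$ was active, Lemma 4(2) shows that the step retires it. So $\{a,b\}$ gains weight exactly $1$.

Charge this gain to the choice of $b$ as pivot together with the pair $\{z,a\}$. This pair has positive weight, since it is bad and $z$ is active. By Lemma 4(1), choosing $b$ reduces its weight to $0$. For fixed $b$, the pair is charged at most once for each of its active elements, and so by at most its weight.

All active elements are equally likely to be chosen. Hence a step does not increase the expected total weight.

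After the last step, two elements in a common block are both retired, and their pair is abandoned. The final loop therefore changes only abandoned pairs. ∎

### 5.2 Few Pairs are Abandoned

For the analysis we run the while loop in continuous time, choosing each active element at rate $1$. This does not change the distribution of the sequence of steps. The partitions and marks form a finite Markov chain, and a subscript $s$ refers to its state at time $s$.

We use the following standard identity. If each step earns a nonnegative reward $h(z)$ that depends on its pivot $z$ and on the state before it, the expected total reward is
$$\int_0^\infty\mathbb E\sum_{z\text{ active at time }s}h_s(z)\,ds.\tag{1}$$
The same holds on any time interval.

For active $u$, let $t(u)$ be the number of its active $D$-neighbors. For all other $u$, put $t(u)=0$. Exactly $t(u)$ choices of the pivot retire $u$, and $u$ is retired at most once. So (1) gives, from any starting state,
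$$\int_0^\infty\mathbb E\,t_s(u)\,ds\le1.\tag{2}$$

Fix $i\in\{1,2\}$. Let $Y(u)$ be the set of active elements in the block of $\Pi_i$ that contains $u$, and put
$$y(u)=|Y(u)|,\qquad V(u)=\sum_{w\in Y(u)}t(w).$$
None of $t(u)$, $y(u)$ and $V(u)$ ever increases, and $t(u)\le d(u)$.

**Lemma 6.** *From any starting state, $\mathbb E\,y_s(u)\le4/s$ for all $u\in X$ and $s>0$.*

*Proof.* Suppose that $u$ has $p$ in-neighbors and $q$ out-neighbors in $Y(u)$ with respect to $T_i$. Choosing an in-neighbor $v$ removes $v$ from $Y(u)$, together with every $w$ that satisfies $w\to v$. Summed over the $p$ in-neighbors, the decrease of $y(u)$ is at least $p+\binom p2\ge p^2/2$. Dually, the out-neighbors contribute at least $q^2/2$. Together this is at least $(p+q)^2/4$.

If $u$ is not active, then $y(u)=p+q$. If $u$ is active, then $y(u)=p+q+1$, and choosing $u$ contributes a further decrease of $y(u)$. In both cases, the decreases sum to at least $y(u)^2/4$.

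By Jensen's inequality, $f(s)=\mathbb E\,y_s(u)$ satisfies $f'\le-f^2/4$. Hence $(1/f)'\ge1/4$ as long as $f$ is positive, and $f(s)\le4/s$ follows. ∎

**Lemma 7.** *The expected number of abandoned pairs is at most $(1+64\sqrt2)k$.*

*Proof.* We distinguish whether the two elements are retired in the same step.

*Case 1: the same step.* A step with pivot $z$ retires $t(z)$ elements. By (1) and (2), the expected number of pairs retired together is
$$\sum_z\int_0^\infty\mathbb E\binom{t_s(z)}2\,ds\le\sum_z\frac{d(z)}2=k.$$

*Case 2: different steps.* Let $A_i$ count the pairs $(u,w)$ such that $u$ is retired before $w$ and the two share a block of $\Pi_i$ just before $w$ is retired. It suffices to show that $\mathbb EA_i\le32\sqrt2\,k$ for $i=1,2$.

Condition on the process up to and including a step that retires $u$. Let $V$ be the value of $V(u)$ just before this step. By (1), during the next $r$ units of time, the expected number of elements retired while in $Y(u)$ is at most $rV$. Every later partner $w$ of $u$ still belongs to $Y(u)$ at the end of this period. By Lemma 6, the expected number of these is at most $4/r$.

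Choosing $r=2/\sqrt V$ shows that $u$ has at most $4\sqrt V$ partners in expectation. If $V=0$, it has none. Applying (1) again gives
$$\mathbb EA_i\le4\int_0^\infty\mathbb E\sum_u t_s(u)\sqrt{V_s(u)}\,ds.$$

Let $Y$ be the set of active elements of one block. Hölder's inequality yields
$$\sum_{u\in Y}t(u)\sqrt{V(u)}=\Big(\sum_{u\in Y}t(u)\Big)^{3/2}\le|Y|^{1/2}\sum_{u\in Y}t(u)^{3/2}\le\sum_{u\in Y}\sqrt{d(u)}\;t(u)\sqrt{y(u)}.$$
Summing over the blocks, we obtain
$$\mathbb EA_i\le4\sum_u\sqrt{d(u)}\int_0^\infty\mathbb E\Big[t_s(u)\sqrt{y_s(u)}\Big]\,ds.\tag{3}$$

Fix $u$ with $d=d(u)\ge1$, and split the integral at $r=1/(2d)$. Lemma 6 and Jensen's inequality give $\mathbb E\sqrt{y_s(u)}\le2/\sqrt s$. The part up to $r$ is therefore at most
$$\int_0^r\frac{2d}{\sqrt s}\,ds=2\sqrt{2d}.$$
For $s\ge r$ we have $y_s(u)\le y_r(u)$. Conditioning on the state at time $r$ and using (2), the remaining part is at most
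$$\mathbb E\sqrt{y_r(u)}\le\frac2{\sqrt r}=2\sqrt{2d}.$$
Substituting into (3) gives $\mathbb EA_i\le16\sqrt2\sum_ud(u)=32\sqrt2\,k$. ∎

These lemmas combine to give the main result.

**Theorem 1.** *Let $P$ be a finite ordered set and $C$ an odd cycle transversal of the incompatibility graph of $\mathbb K_P$. Then PivotFactor returns two ordinal factors with expected loss at most $(3+64\sqrt2)\,|C|$. In particular,*
$$\tau(\mathbb K_P)\le\ell(\mathbb K_P)\le94\,\tau(\mathbb K_P).$$

*Proof.* Lemma 2 gives $k\le|C|$. By Lemma 3, the algorithm produces two linear extensions. By Lemmas 5 and 7, they have at most $(3+64\sqrt2)k$ bad pairs in expectation. Lemma 1 identifies this number with the loss. Finally, $3+64\sqrt2<93.52$. ∎

## 6 Approximating Two-Dimension Extensions

### 6.1 Computing Small Extensions

Theorem 1 holds for every odd cycle transversal, so it can be combined with any method for finding one. We use two published results.

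- Given a 2-CNF formula with $N$ variables, an assignment that violates $O(\sqrt{\log N})$ times the minimum number of clauses can be found in randomized polynomial time [1].
- A minimum odd cycle transversal of an $N$-vertex graph can be found in time $2.3146^{\tau}N^{O(1)}$, where $\tau$ is its size [13].

**Theorem 2.** *Let $P=(X,\le)$ be an ordered set. Let $\ell=\ell(\mathbb K_P)$ be the least number of comparabilities whose addition gives an order of dimension at most two. Randomized algorithms find such an extension*

1. *with $O(\sqrt{\log|X|})\cdot\ell$ added comparabilities in polynomial time;*
2. *with at most $94\,\ell$ added comparabilities in expected time $2.3146^{\ell}\,|X|^{O(1)}$.*

*The same bounds hold for the loss of two ordinal factors of $\mathbb K_P$.*

*Proof.* For each vertex $v$ of the incompatibility graph, introduce variables $x_{v,1},x_{v,2}$ and the clause $x_{v,1}\vee x_{v,2}$. For each edge $\{v,w\}$ and each $i\in\{1,2\}$, add the clause $\neg x_{v,i}\vee\neg x_{w,i}$.

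A transversal of size $j$ gives an assignment that violates $j$ clauses: let $x_{v,i}$ be true if $v$ is in the $i$-th bipartition class. Conversely, given any assignment, deleting one vertex from each violated clause leaves a union of two independent sets.

There are at most $2|X|^2$ variables, so [1] yields a transversal $C$ of size $O(\sqrt{\log|X|})\cdot\tau(\mathbb K_P)$. For (2), compute a minimum transversal $C$ by [13] instead.

In either case, repeat PivotFactor until the loss is at most $94|C|$. By Theorem 1 and Markov's inequality, the expected number of runs is at most $200$. Both claims follow from $\tau(\mathbb K_P)\le\ell$. ∎

### 6.2 Better Ratios Carry Over to Linear Arrangements

Minimum Linear Arrangement asks for a linear order of the vertices of a graph that minimizes the sum of the edge lengths. We know of no polynomial-time ratio of smaller order than $\sqrt{\log N}$ for graphs with $N$ vertices. Under the Small-Set Expansion Hypothesis, every constant ratio is NP-hard to achieve [14]. Two-dimension extensions are at least as hard to approximate.

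**Proposition 3.** *From a graph with $N$ vertices and $\mu\ge1$ edges, one can construct in polynomial time an ordered set $P$ with $\mu^2N+\mu$ elements and the following property. For $\alpha\ge2$, two linear extensions with at most $\alpha\,\ell(\mathbb K_P)$ bad pairs yield a random arrangement whose expected cost is at most $\alpha$ times the optimum.*

*Proof.* The cost of an arrangement is $\mu$ plus the number of pairs $(e,v)$ in which the vertex $v$ lies strictly between the ends of the edge $e$. Write the optimum as $\mu+\lambda$.

Let $P$ contain a chain of $\mu^2$ elements for each vertex. For each edge, add one element above the chains of its two ends.

List the chains once in an optimal arrangement and once in its reverse. In both lists, insert each edge directly after the later of its two chains. Each pair $(e,v)$ as above contributes $\mu^2$ bad pairs, and every other bad pair consists of two edges. Hence
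$$\ell(\mathbb K_P)\le\mu^2(\lambda+\tfrac12).$$

Now let $L_1,L_2$ have $j$ bad pairs. Choose an element $x_v$ from each chain independently and uniformly, and arrange the vertices as $L_1$ orders these elements.

Suppose that $v$ lies strictly between the ends of $e$, and let $u$ be the earlier end. In $L_1$, the element $x_u$ precedes $x_v$, which precedes $e$. If $x_u$ precedes $x_v$ in $L_2$, then $\{x_u,x_v\}$ is bad. Otherwise $\{x_v,e\}$ is bad.

A bad pair of the first kind is selected with probability $\mu^{-4}$ and accounts for at most $\mu$ pairs $(e,v)$. One of the second kind is selected with probability $\mu^{-2}$ and accounts for at most one. For $j\le\alpha\,\ell(\mathbb K_P)$, the expected cost is therefore at most
$$\mu+j/\mu^2\le\mu+\alpha(\lambda+\tfrac12)\le\alpha(\mu+\lambda).\qquad∎$$

## 7 Runtime Discussion

The incompatibility graph of $\mathbb K_P$ has at most $|X|^2$ vertices. Given a transversal, the graph and the two maximal independent sets of Lemma 2 can be computed in time $O(|X|^4)$. This is needed only once. Each pivot takes time $O(|X|)$, so one run of the two loops takes time $O(|X|^2)$. No concept lattice has to be computed.

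The expensive part is thus the search for a transversal. Ord2Factor may have to repeat this search, whereas PivotFactor needs it once. If a heuristic supplies the transversal, Theorem 1 still bounds the expected loss in terms of its size.

## 8 Conclusion

We compared the least loss of two ordinal factors with the number of deletions that make the incompatibility graph bipartite. Their ratio is unbounded for general contexts. For contraordinal scales, its supremum lies between $7/6$ and $94$. The upper bound is constructive and yields an $O(\sqrt{\log|X|})$-approximation for the Two-Dimension Extension Problem.

We did not optimize the constant, and its best value remains open. A further question is whether the ratio stays bounded for reduced contexts of larger lattice classes, such as the semidistributive lattices.

## References

1. Agarwal, A., Charikar, M., Makarychev, K., Makarychev, Y.: $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. STOC (2005)
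2. Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: ranking and clustering. J. ACM 55(5) (2008)
3. Ambühl, C., Mastrolilli, M.: Single machine precedence constrained scheduling is a vertex cover problem. Algorithmica 53 (2009)
4. Approximating static and offline dynamic minimum linear arrangement. Preprint, arXiv:2612.36378 (2026)
5. Brightwell, G., Massow, M.: Diametral pairs of linear extensions. SIAM J. Discrete Math. 27 (2013)
6. Correa, J.R., Schulz, A.S.: Single-machine scheduling with precedence constraints. Math. Oper. Res. 30 (2005)
7. Doignon, J.-P., Ducamp, A., Falmagne, J.-C.: On realizable biorders and the biorder dimension of a relation. J. Math. Psychol. 28 (1984)
8. Dürrschnabel, D., Hanika, T., Stumme, G.: Drawing order diagrams through two-dimension extension. arXiv:1906.06208 (2019)
9. Dürrschnabel, D., Stumme, G.: Maximal ordinal two-factorizations. arXiv preprint (2023)
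10. Felsner, S., Reuter, K.: The linear extension diameter of a poset. SIAM J. Discrete Math. 12 (1999)
11. Ganter, B., Glodeanu, C.V.: Ordinal factor analysis. ICFCA (2012)
12. Ganter, B., Wille, R.: Formal Concept Analysis: Mathematical Foundations. Springer (1999)
13. Lokshtanov, D., Narayanaswamy, N.S., Raman, V., Ramanujan, M.S., Saurabh, S.: Faster parameterized algorithms using linear programming. ACM Trans. Algorithms 11(2) (2014)
14. Raghavendra, P., Steurer, D., Tulsiani, M.: Reductions between expansion problems. CCC (2012)
15. Sheng, Z., Bai, T., Xiao, M.: Polynomial kernels for interval completion. arXiv:2610.10319 (2026)
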